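# The Top Eigenvalue of a Sparse Gram Matrix from Row Sketches: A Square-Root Law for Nonnegative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Random Sampling (CRS) compresses each row of a sparse matrix $A$ separately and estimates the Gram matrix $AA^T$ from the sketches. We determine, up to factors polylogarithmic in the dimensions of $A$, the worst-case length that such row sketches need to estimate the largest eigenvalue of $AA^T$.

Suppose each row has at most $f$ non-zero entries, each of logarithmic precision. For nonnegative data, about $\sqrt f$ bits per row give any fixed relative accuracy, although approximating the Gram matrix itself to 1% in spectral norm takes order $f$ bits. For an approximation factor $2\le\alpha\le\sqrt f$, the optimal length is about $\sqrt f/\alpha$ for nonnegative data and about $f/\alpha^2$ for signed data. The lower bounds hold for arbitrary nonlinear sketches with shared randomness. The nonnegative lower bound already holds for boolean (0/1) data.

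## 1. Introduction

We study how far the sketches of Li, Church and Hastie (2006) can be shortened when the target is a spectral quantity. CRS keeps the first few non-zero entries of each row under a shared column permutation. A main application is the Gram matrix of term-by-document or market-basket data. Such data are sparse and also nonnegative. We show that nonnegativity allows a quadratic saving that CRS does not obtain.

Let $A$ have $n$ rows $u_1,\dots,u_n$ and $D$ columns, with at most $f\ge2$ non-zeros per row. Our target is
$$\lambda=\lambda_{\max}(AA^T)=\|A\|^2 .$$
It measures the strength of the leading uncentered principal component, and it sets the step size of gradient descent for least squares.

A *row sketch* is a string of at most $b\ge1$ bits. It may depend on its own row, the row number, the problem parameters and shared randomness, but on no other row. The length limit holds in the worst case, as it does in CRS. The estimator sees all the sketches and the shared randomness. A scheme has *factor* $\alpha$ if, on every input, its output satisfies $\lambda/\alpha\le\hat\lambda\le\lambda$ with probability at least $2/3$.

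Put $\ell=\log_2(2nD)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ hides powers of $\ell$. In the upper bounds, the entries of $A$ are integers of $O(\ell)$ bits.

**Theorem 1.** *Suppose $A$ is nonnegative.*

*(a) For $0<\epsilon\le1$, factor $1+\epsilon$ is attained by storing $\|u_i\|^2$ and $O(\epsilon^{-2}\sqrt f\log^2(2n))$ rounded entries per row. No shared randomness is needed.*

*(b) For $2\le\alpha\le\sqrt f$, factor $\alpha$ is attained with $b=\tilde O(\sqrt f/\alpha)$.*

**Theorem 2.** *Let $1\le\alpha\le\sqrt f$. For some $n,D\le f^{O(1)}$, every scheme with factor $\alpha$ on 0/1 matrices with $f$ ones per row has $b\gtrsim\sqrt f/\alpha$.*

**Theorem 3.** *Let $2\le\alpha\le\sqrt f$. For signed data, factor $\alpha$ is attained with $b=\tilde O(f/\alpha^2)$. Every scheme with factor $\alpha$ on $f\times f$ matrices with entries $\pm1$ has $b+\log f\gtrsim f/\alpha^2$.*

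Section 2 describes the sketches, and Section 3 reviews earlier methods. Section 4 analyzes the estimator for nonnegative data. Section 5 proves the lower bound for 0/1 data, and Section 6 turns to signed data. The longer derivations are in the appendices.

## 2. The Sketching Procedure

### 2.1 Random Rounding

To *round $x$ with step $g$*, replace it by one of the two adjacent multiples of $g$, chosen at random so that the result $\tilde x$ has mean $x$. Then
$$|\tilde x-x|\le g,\qquad \operatorname{Var}(\tilde x)\le\min(g|x|,g^2),\qquad \Pr(\tilde x\ne0)\le|x|/g. \tag{1}$$

A *$\gamma$-rounding* of $A$ rounds all entries independently, with step $\gamma\|u_i\|$ in row $i$. Zero rows stay zero. The sketch stores $\|u_i\|^2$ and the non-zero results, each as a column ID and an integer. Since $\|u_i\|_1\le\sqrt f\,\|u_i\|$, at most $\sqrt f/\gamma$ entries per row survive in expectation.

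All our sketch lengths are controlled by Chernoff bounds, simultaneously for all rows with probability $0.99$. An overlong sketch is truncated, and we count this as a failure.

### 2.2 Estimating the Margins

Let $w$ be the largest squared norm of a row or column of $A$. Then $w\le\lambda$.

Each row rounds its squared entries with step $\|u_i\|^2/(C\ell)$, for a large constant $C$. This leaves $O(\ell)$ entries. Summing down a column estimates its squared norm. By (1), the error is a sum of independent terms of size at most $w/(C\ell)$, with total variance at most $w^2/(C\ell)$.

By Bernstein's inequality, all column errors are at most $w/4$ with probability $0.99$. Taking $4/5$ of the largest row or column value gives an estimate with
$$w/2\le\hat w\le w. \tag{2}$$

## 3. Brief Review of Earlier Methods

Weighted successors of CRS estimate inner products and matrix products, with entrywise or Frobenius error bounds (Daliri et al., 2024, 2025). Given $w$, sampling columns at rate about $1/\alpha$ yields factor $\alpha$ with $\tilde O(f/\alpha)$ bits per row; see Rudelson and Vershynin (2007) for norms of random submatrices. We know of no earlier row sketch that attains a constant factor with $f^{1-\Omega(1)}$ bits on nonnegative data.

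Small linear sketches of a whole matrix estimate its eigenvalues with error proportional to the Frobenius norm (Swartworth and Woodruff, 2023). For dense $f\times f$ matrices, Li and Woodruff (2016) show that factor $\alpha$, in our normalization, takes order $f^2/\alpha^2$ linear measurements in total. This anticipates the rate in Theorem 3, and our signed hard instance is a spiked matrix like theirs. Theorem 3 covers nonlinear row sketches, and its upper bound holds for every row of a sparse matrix of any shape.

Several of our ingredients are borrowed.

- The rounding is close to those of Arora, Hazan and Kale (2006) and Alistarh et al. (2017).
- Products of independent sketches were used for Schatten norms by Li, Nguyen and Woodruff (2014) and Braverman et al. (2018).
- Bordenave, Coste and Nadakuditi (2023) recover eigenvalues from very sparse samples under rank and delocalization conditions. Theorem 1 needs neither condition.

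### 3.1 Limitations of Approximating the Gram Matrix

CRS can miss the top eigenvalue entirely. Take $f^2$ boolean rows with disjoint supports of size $f-1$, and fill one unused column with ones. This multiplies $\lambda$ by about $f$. With probability about $0.9$, the new column lies outside the first tenth of the permutation. For large $f$, it then almost surely changes none of the CRS samples of $f/20$ entries.

More generally, no method can obtain Theorem 1 through an accurate spectral approximation of the Gram matrix.

**Proposition 4.** *For some $n,D\le f^{O(1)}$, the following holds on 0/1 matrices with $f$ ones per row. If row sketches yield a matrix $\hat G$ with $\|\hat G-AA^T\|\le\lambda/100$ with probability $2/3$, then $b\gtrsim f$.*

Appendix D gives the proof.

## 4. The Estimator and Its Variance for Nonnegative Data

### 4.1 Products of Independent Sketches

Let $B$ be a nonnegative matrix with $n$ rows and $\sigma=\|B\|>0$. Let $B_1,\dots,B_{2L}$ be independent roundings of $B$, with all steps at most $g$. Define
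$$Y=\mathbf 1^TB_{2L}B_{2L-1}^T\cdots B_2B_1^T\mathbf 1,\qquad \hat\lambda_B=\Big(\frac{Y}{20n}\Big)^{1/L}. \tag{3}$$

**Lemma 5.** *With probability at least $0.95$, $\hat\lambda_B\le\sigma^2$. If $g\le\sigma/(200L)$, then with probability at least $0.95$, $\hat\lambda_B\ge(40n)^{-1/L}\sigma^2$.*

*Proof.* We have $EY=\mathbf 1^T(BB^T)^L\mathbf 1\le n\sigma^{2L}$. The first claim follows from Markov's inequality.

For the second, let $x_0$ be a nonnegative unit top eigenvector of $BB^T$. Put $x_t=M_tx_{t-1}$, where $M_t=B_t^T$ for odd $t$ and $M_t=B_t$ for even $t$. Let $Z=x_0^Tx_{2L}$. Then $EZ=\sigma^{2L}$. Also $Y\ge Z$, because all factors are nonnegative and $x_0\le\mathbf 1$.

Write $\Gamma_t=Ex_tx_t^T$ and $M=EM_t$. Independence of the entries gives
$$\Gamma_t=M\Gamma_{t-1}M^T+\operatorname{diag}(d),\qquad d_a=\sum_j\operatorname{Var}\big((M_t)_{aj}\big)(\Gamma_{t-1})_{jj}.$$
By (1) and nonnegativity, $0\le d_a\le g\sum_jM_{aj}(\Gamma_{t-1})_{jj}$. Hence $\|d\|\le g\sigma\|\Gamma_{t-1}\|_F$, and
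$$\|\Gamma_t\|_F\le(\sigma^2+g\sigma)\|\Gamma_{t-1}\|_F.$$
Since $\|\Gamma_0\|_F=1$, we get $EZ^2\le\|\Gamma_{2L}\|_F\le e^{0.01}\sigma^{4L}$. Chebyshev's inequality gives
$$\Pr(Z<\sigma^{2L}/2)\le4(e^{0.01}-1)<0.05.\qquad\blacksquare$$

**Proof of Theorem 1(a).** Take $B=A$, $L=\lceil\ln(40n)/\ln(1+\epsilon)\rceil$ and $\gamma=1/(200L)$. Store $2L$ independent $\gamma$-roundings. Every step is at most $\gamma\|A\|$, so both parts of Lemma 5 apply.

A row keeps at most $400L^2\sqrt f$ entries in expectation. It exceeds twice that number with probability at most $e^{-400L^2/3}\le1/(100n)$. ∎

### 4.2 Trading Accuracy for Size

For larger $\alpha$, we combine independent rounding with the coordinated column sampling of CRS. We use the following consequence of Chebyshev's inequality.

> **Sampling fact.** Keep each of some numbers in $[0,a]$ independently with probability $\theta$. If the kept sum has mean $m$, it is at least $m/2$ except with probability $4a/m$.

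**Proof of Theorem 1(b).** For $\alpha<800$, use part (a) with $\epsilon=1$. Otherwise draw a shared set $S$ of columns at rate $\theta=800/\alpha$, and let $B$ be the restriction of $A$ to $S$.

Take $L$ and $\gamma$ as in part (a) with $\epsilon=1$. Store $2L$ roundings of $B$, with steps $\gamma\|u_i\|$ based on the norms of the *full* rows. Output $\max(\hat w,\hat\lambda_B)$. By (2) and Lemma 5, this is at most $\lambda$.

If $\theta\lambda<400w$, then $\hat w\ge\theta\lambda/800=\lambda/\alpha$.

If $\theta\lambda\ge400w$, let $x$ be a unit top eigenvector of $AA^T$. The numbers $(A^Tx)_j^2$ lie in $[0,w]$ and sum to $\lambda$. By the sampling fact, $\|B\|^2\ge\theta\lambda/2\ge w$ with probability $0.99$. All steps are then at most $\gamma\|B\|$, so Lemma 5 gives $\hat\lambda_B\ge\theta\lambda/4\ge\lambda/\alpha$.

Finally, $\sum_{j\in S}A_{ij}/\|u_i\|$ has mean at most $\theta\sqrt f$ and terms at most one. It is therefore $O(\theta\sqrt f+\ell)$ for all rows, and each sketch has $O(\ell^2(\sqrt f/\alpha+\ell))$ entries. The failure probabilities total less than $1/3$. ∎

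## 5. A Matching Lower Bound in 0/1 Data

The hard instances have a few frequent columns, and $\lambda$ depends on whether these columns occur in the same rows. A row cannot tell which of its entries are frequent. A sample of $b$ entries catches two specified ones with probability about $(b/f)^2$. The next lemma gives the corresponding bound for every $b$-bit sketch.

Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This squared Hellinger distance is jointly convex, and it is subadditive over products. Total variation distance is at most $h$.

**Lemma 6.** *Let $X$ be uniform on $\Sigma^F$, where $\Sigma$ is any finite set and $F\ge2$. Let $\phi(X)$ take at most $2^b$ values. Choose distinct $j,l\in[F]$ and independent $y,z\in\Sigma$ uniformly. Let $P_0$ be the law of $\phi(X)$, and let $P_j,P_l,P_{jl}$ be its laws given $X_j=y$, given $X_l=z$, and given both. Then*
$$E\,h^2\Big(\frac{P_0+P_{jl}}2,\frac{P_j+P_l}2\Big)\lesssim\frac{b^2}{F^2}.$$

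On the boolean cube, this follows from the classical level-two inequality, a consequence of hypercontractivity (O'Donnell, 2014). Sparse data require very large alphabets, so we need a constant independent of $|\Sigma|$. Keevash et al. (2024) obtain related inequalities for functions satisfying a pseudorandomness condition. Appendix A proves Lemma 6 for arbitrary $\phi$.

**Proof of Theorem 2.** Since $b\ge1$, we may assume that $f$ is large and $\alpha\le\sqrt f/12$. Let $s$ be the power of two in $(6\alpha,12\alpha]$. Put $n=sf$ and $q=100f(n+1)^2$.

The columns are pairs in $[f]\times[q]$. A string $X\in[q]^f$ represents the row with ones in the columns $(j,X_j)$. We call $j$ a *slot*.

Draw a secret consisting of an ordered list of $s$ distinct random slots and a uniform value for each. To *plant* some of these slots in a row, overwrite them with their secret values.

For $r=1,2,4,\dots,s$, define a distribution $\mathcal H_r$ as follows. Split the secret list into consecutive groups of $r$ slots. Each row starts as an independent uniform string. Independently, with probability $1/r$, one uniformly chosen group is planted in it. Thus each particular group is planted with probability $1/s$.

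*The eigenvalue gap.* With probability $0.99$, the initial values and the secret value are all distinct within every slot. Rows then share only planted columns.

Under $\mathcal H_1$, each secret column is planted in $\operatorname{Bin}(sf,1/s)$ rows. By Chebyshev's inequality, all these counts are at most $2f$, except with probability $s/f$. The Gram matrix has diagonal blocks $(f-1)I+\mathbf 1\mathbf 1^T$, so $\lambda\le3f$.

Under $\mathcal H_s$, at least $f/2$ rows contain all $s$ secret columns, except with probability $4/f$. Then $\lambda\ge sf/2>3\alpha f$.

A scheme with factor $\alpha$ therefore distinguishes $\mathcal H_1$ from $\mathcal H_s$ with advantage at least $1/4$. Fix all its randomness so as to preserve this advantage.

*Comparing $\mathcal H_r$ with $\mathcal H_{2r}$.* Reveal the secret, which makes the rows independent. In both distributions, a row can be generated in the following way. With probability $1-1/r$, plant nothing. Otherwise choose a uniform pair $J,J'$ of sibling groups of size $r$, and toss a fair coin:

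- under $\mathcal H_r$, plant either $J$ or $J'$;
- under $\mathcal H_{2r}$, plant either both or neither.

Over the random secret, $J$ and $J'$ are uniform disjoint $r$-sets of slots. Equivalently, we may choose $F=\lfloor f/r\rfloor$ disjoint random blocks of $r$ slots and then pick two of the blocks. Condition on the blocks and on the row's values in the leftover slots, and apply Lemma 6 with $\Sigma=[q]^r$.

By convexity, the expected $h^2$ between the two laws of one sketch is $\lesssim r^{-1}(br/f)^2$. Summing over the $sf$ rows and taking a square root bounds the total variation distance by $O(b\sqrt{sr/f})$.

The sum over $r=1,2,\dots,s/2$ is geometric. Hence $1/4\lesssim bs/\sqrt f$, which gives $b\gtrsim\sqrt f/\alpha$. ∎

## 6. Signed Data

The proof of Lemma 5 bounds the matrix of variances by $gB$. For signed data this becomes $g|B|$, whose norm can be much larger. Theorem 3 shows that the loss cannot be avoided.

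Our signed estimator splits the off-diagonal part of $A^TA$ at a threshold of about $w/\alpha$. If the small entries carry the top eigenvalue, they must be spread over many columns, and a column sample at rate about $\alpha^{-2}$ detects them. If the large entries carry it, they form a graph with many vertices of high degree. Rounded column samples detect those vertices. Appendix B analyzes this estimator, and Appendix C proves the lower bound.

## 7. Conclusion

Up to polylogarithmic factors in $nD$, estimating the top Gram eigenvalue within a factor $2\le\alpha\le\sqrt f$ takes row sketches of $\sqrt f/\alpha$ bits for nonnegative data, and the square of that for signed data. The nonnegative optimum is attained by coordinating the columns at rate about $1/\alpha$ and sampling independently within them.

We have not determined the optimal logarithmic factors or the optimal dependence on $\epsilon$. Our lower bounds concern worst-case sketch length and make no claim about expected length.

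## Appendix A. Proof of Lemma 6

We use Proposition 2.4 of Giné, Latała and Zinn (2000), in the undecoupled form explained in their Section 2.5. Let
$$U=\sum_{j<l}\bar\kappa_{jl}(X_j,X_l),$$
where the $X_j$ are independent and each kernel has mean zero in either argument when the other is fixed. Write $\bar\kappa_{lj}(z,y)=\bar\kappa_{jl}(y,z)$. Then, for $t>2$,
$$\|U\|_t\lesssim t\Big(\sum_{j<l}E\bar\kappa_{jl}^2\Big)^{1/2}+t^{3/2}\Big(\max_{j,y}\sum_{l\ne j}E\bar\kappa_{jl}(y,X_l)^2\Big)^{1/2}+t^2\max|\bar\kappa_{jl}|. \tag{4}$$

We also use the standard inequalities
$$h^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le2\,\mathrm{KL}(P\|Q).$$
Relative entropy to a product law is superadditive. So if a law has density at most $e^a$ with respect to a uniform product law, its marginal densities $p_l$ satisfy
$$\sum_lE\frac{(p_l-1)^2}{p_l+1}\le2a. \tag{5}$$
Unconditional expectations in this appendix are under the uniform law.

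Fix a sketch value $m$ of probability $\pi>0$, and put $t=3+\ln(1/\pi)$. Let $p_j$ and $p_{jl}$ be the densities of $X_j$ and $(X_j,X_l)$ given $m$. Define
$$N_{jl}=p_{jl}-p_j-p_l+1,\qquad W_{jl}=p_{jl}+p_j+p_l+1,\qquad Q_m=\sum_{j<l}E\frac{N_{jl}^2}{W_{jl}}.$$
Bayes' rule gives $P_j(m)=\pi p_j(y)$ and $P_{jl}(m)=\pi p_{jl}(y,z)$. The quantity in the lemma is therefore at most $\binom F2^{-1}\sum_m\pi Q_m$.

For the random sketch value, $\Pr(\ln(1/\pi)>b\ln2+a)\le e^{-a}$, so $\sum_m\pi t^2\lesssim b^2$. It remains to show that $Q_m\lesssim t^2$.

Let $\kappa_{jl}=N_{jl}/W_{jl}\in[-1,1]$, and let $\bar\kappa_{jl}$ be its centering in both arguments. This centering is an orthogonal projection, and it maps $p_{jl}$ to $N_{jl}$. By Hölder's inequality,
$$Q_m=\sum_{j<l}E[\bar\kappa_{jl}p_{jl}]=E[U\mid\phi(X)=m]\le\pi^{-1/t}\|U\|_t\le e\|U\|_t. \tag{6}$$
We have $|\bar\kappa_{jl}|\le4$. Since $W_{jl}\ge1$, we also have $\sum E\bar\kappa_{jl}^2\le\sum E\kappa_{jl}^2\le Q_m$.

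For the middle term of (4), fix $j$ and $y$, and put $\rho=p_j(y)$. Given $m$ and $X_j=y$, the remaining coordinates have density at most $e^t/\rho$. Their marginal densities are $p'_l=p_{jl}(y,\cdot)/\rho$, and
$$N_{jl}=\rho(p'_l-1)-(p_l-1),\qquad W_{jl}=\rho(p'_l+1)+(p_l+1).$$
Now $W_{jl}^2\ge\max(1,\rho)\,\rho(p'_l+1)$ and $W_{jl}^2\ge p_l+1$. Hence
$$\kappa_{jl}(y,\cdot)^2\le2\min(1,\rho)\frac{(p'_l-1)^2}{p'_l+1}+2\frac{(p_l-1)^2}{p_l+1},$$
where the first term is absent if $\rho=0$. By (5),
$$\sum_{l\ne j}E\kappa_{jl}(y,X_l)^2\le4\min(1,\rho)\big(t+\ln(1/\rho)\big)+4t\lesssim t.$$
The same bound holds for $\bar\kappa$, because $E\bar\kappa_{jl}(y,X_l)^2\le2E\kappa_{jl}(y,X_l)^2+2E\kappa_{jl}^2$.

Substituting into (4) and (6) gives $Q_m\lesssim t\sqrt{Q_m}+t^2$. Thus $Q_m\lesssim t^2$. ∎

## Appendix B. The Upper Bound for Signed Data

Let $\beta$ be a power of two with $1\le\beta\le\sqrt f$. We obtain factor $O(\beta\ell^3)$ with $\tilde O(f/\beta^2)$ bits. Taking $\beta$ of order $\alpha/\ell^3$ proves the upper bound in Theorem 3. If $\alpha$ is too small for this choice, we store whole rows.

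Condition on (2). The estimator rescales $A$ so that $\hat w=1$, and then $1\le w\le2$ and $\lambda\ge1$. Let $G=A^TA$, and let $H$ be $G$ with its diagonal set to zero. We have
$$\|H\|\le\lambda,\qquad |H_{jl}|\le2,\qquad\sum_lH_{jl}^2\le(G^2)_{jj}\le2\lambda. \tag{7}$$
Write $H=H^<+H^\ge$, where $H^<$ keeps the entries of magnitude below $1/\beta$.

### B.1 The Sketches

*Small entries.* Draw two independent shared column samples $S',S''$ at rate $\beta^{-2}$, and let $S_0=S'\cup S''$. Each row stores its $O(f/\beta^2+\ell)$ non-zeros in $S_0$ exactly. The estimator computes
$$Z_0=\beta\,\|H^<[S_0,S_0]\|.$$

*Large entries.* For each $\tau=1/\beta,2/\beta,4/\beta,\dots,1$, draw a shared sample $S_\tau$ at rate $\tau/\beta$. Store a $\gamma$-rounding $\tilde A$ on these columns, with $\gamma=\tau/(C\ell)$. This takes $O(\ell\sqrt f/\beta)$ entries per row.

For $j\ne l$ in $S_\tau$, estimate $H_{jl}$ by $\hat H_{jl}=\sum_i\tilde A_{ij}\tilde A_{il}$. The summands are independent and unbiased, with errors $O(\gamma)$. By (1), their total variance is at most
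$$2\gamma^2\sum_i\big(A_{ij}^2+A_{il}^2+|A_{ij}A_{il}|\big)\lesssim\gamma^2.$$
For large $C$, Bernstein's inequality gives $|\hat H_{jl}-H_{jl}|\le\tau/4$ for all $\tau,j,l$, with probability $0.99$. Define
$$Z_\tau=\max_{j\in S_\tau}\#\{l\in S_\tau\setminus\{j\}:|\hat H_{jl}|\ge3\tau/4\}.$$

Let $Z$ be the largest of $Z_0$ and the $Z_\tau$. The output is $\max(1,Z/(C_1\ell))$, for a large constant $C_1$.

### B.2 The Output Is at Most $\lambda$

By (7), each row of $H$ has at most $8\lambda/\tau^2$ entries of magnitude at least $\tau/2$. Chernoff bounds give $Z_\tau\lesssim\lambda/(\beta\tau)+\ell\lesssim\ell\lambda$ for all $\tau$, with probability $0.99$.

For $Z_0$ we use the main theorem of Tropp (2008). If $M$ is a symmetric $D\times D$ matrix with zero diagonal and $S$ is sampled at rate $\theta$, then
$$E\|M[S,S]\|\lesssim\theta\|M\|+\sqrt{\theta\log D}\,\max_j\|Me_j\|+\log D\,\max_{j,l}|M_{jl}|.$$
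By (7), the absolute row sums of $H^\ge$ are at most $2\beta\lambda$. Hence $\|H^<\|\le3\beta\lambda$, and
$$EZ_0\lesssim\lambda+\sqrt{\ell\lambda}+\ell\lesssim\ell\lambda.$$
For large $C_1$, Markov's inequality gives $Z_0\le C_1\ell\lambda$ with probability $0.99$.

### B.3 The Output Is at Least a Constant Times $\lambda/(\beta\ell^3)$

If $\lambda\le C_2\beta\ell^2$, an output of at least $1$ suffices. Assume otherwise, with $C_2$ large.

Take a unit top eigenvector of $G$. Discard its entries of magnitude below $1/(2\sqrt D)$, which have total norm at most $1/2$. Split the rest into $O(\ell)$ classes by dyadic magnitude. By the triangle and Cauchy–Schwarz inequalities, one class gives a unit vector $x$, with support $V$, such that
$$x^TGx\gtrsim\lambda/\ell,\qquad |x_j|\le2/\sqrt{|V|}.$$
Put $\mu=x^THx/2$. The diagonal of $G$ contributes at most $2$, so $\mu\gtrsim\lambda/\ell$. In particular, $\mu/(\beta\ell)$ exceeds any fixed constant when $C_2$ is large enough.

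*Case 1: $x^TH^\ge x\ge\mu$.* Then $\sum_{j,l\in V}|H^\ge_{jl}|\ge\mu|V|/4$. So for some $\tau$, the graph $\{|H_{jl}|\ge\tau\}$ on $V$ has average degree $d\gtrsim\mu/(\tau\ell)$. At least $d/2$ of its vertices have degree at least $d/2$.

Fix $\lfloor d/4\rfloor$ of these vertices. With $\theta=\tau/\beta$, the product $\theta d\gtrsim\mu/(\beta\ell)$ is large, so one of them is sampled with probability $0.99$. The first sampled one has at least $d/4$ neighbors outside the fixed set. With probability $0.99$, at least $\theta d/8$ of them are sampled. Thus $Z_\tau\gtrsim\lambda/(\beta\ell^2)$.

*Case 2: $x^TH^<x\ge\mu$.* Put $\theta=\beta^{-2}$, $V'=V\cap S'$ and $V''=V\cap S''$. Since $\mu\le\|x\|_1^2/\beta\le|V|/\beta$, the product $\theta|V|\ge\mu/\beta$ is large. So $|V'|,|V''|\le2\theta|V|$ with probability $0.99$.

Write $\|M\|_{\infty\to1}=\max_{\|z\|_\infty\le1}\|Mz\|_1$, a norm that is unchanged by transposition. We have $\|H^<[V,V]\|_{\infty\to1}\ge\mu|V|/4$.

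Fix a maximizing $z$. The entries of $H^<[V,V]z$ have magnitude at most $|V|/\beta$. Applying the sampling fact to these magnitudes gives
$$\|H^<[V',V]\|_{\infty\to1}\ge\theta\mu|V|/8,$$
except with probability $16\beta/\mu$. Repeat the argument for the transpose, where the magnitudes are at most $2\theta|V|/\beta$. This gives
$$\|H^<[V',V'']\|_{\infty\to1}\ge\theta^2\mu|V|/16,$$
except with probability $64\beta/\mu$. Dividing by $\sqrt{|V'||V''|}$ shows that $Z_0\ge\beta\theta\mu/32\gtrsim\lambda/(\beta\ell)$.

In both cases the output is $\gtrsim\lambda/(\beta\ell^3)$. All the failure probabilities total less than $1/3$. ∎

## Appendix C. The Lower Bound for Signed Data

We use the second moment method for mixtures, together with hypercontractivity on $\{\pm1\}^f$ (O'Donnell, 2014). For $0\le\rho\le1$ and $p\ge2$, the Fourier coefficients of any function $g$ satisfy
$$\sum_S\rho^{|S|}\hat g(S)^2\le\|g\|_{1+\rho}^2,\qquad \|g\|_p^2\le\sum_S(p-1)^{|S|}\hat g(S)^2. \tag{8}$$

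**The two distributions.** Assume that $f$ is large. Under the null, $A$ is a uniform $f\times f$ sign matrix. The standard net argument gives $\lambda\le C_0f$ with probability $0.99$, for a constant $C_0\ge1$.

Under the alternative, draw uniform $s,v\in\{\pm1\}^f$. Then draw independent signs $A_{ij}$ with means $\delta s_iv_j$, where $\delta^2=8C_0\alpha/f$. Given $s$ and $v$, the variable $s^TAv$ has mean $\delta f^2$ and variance at most $f^2$. So $\lambda\ge\delta^2f^2/4=2C_0\alpha f$ with probability $0.99$.

Fix the scheme's randomness, preserving its distinguishing advantage. In each row, merge all sketch values of null probability below $2^{-b}/(100f)$ into the most likely value. Every row is marginally uniform under both distributions, so this changes the sketches with probability at most $0.01$.

The modified sketches $\phi_i$ still have advantage at least $1/4$. All their values have null probability at least $e^{-t}$, where $t=b\ln2+\ln(100f)$. Put
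$$\eta=30f\delta^4t.$$
It suffices to show that $\eta\gtrsim1$. Suppose instead that $\eta$ is below a small constant. Then $30\delta^2t\le\eta\le1$.

**The likelihood ratio.** Let $g_{i,m}$ be the null density of row $i$ given the sketch value $m$. For fixed $v$, averaging over $s_i$ shows that $m$ has likelihood ratio $1+\psi_{i,m}(v)$, where
$$\psi_{i,m}(v)=\sum_{|S|\ge2\text{ even}}\delta^{|S|}\hat g_{i,m}(S)\prod_{j\in S}v_j.$$
Since $g_{i,m}\le e^t$ and has mean one, $\|g_{i,m}\|_{1+1/t}\le e$. Taking $\rho=1/t$ in (8) gives $E_v\psi_{i,m}(v)^2\le e^2\delta^4t^2$.

Define $K(v,v')=\sum_iE_m[\psi_{i,m}(v)\psi_{i,m}(v')]$, with $m$ drawn under the null. Let
$$R=900f\delta^4t^2=30t\eta,\qquad\mathcal G=\{v:K(v,v)\le R\}.$$
Markov's inequality gives $\Pr(\mathcal G)\ge0.99$. By Cauchy–Schwarz, $K\le R$ on $\mathcal G\times\mathcal G$.

The truncated likelihood ratio $\Lambda=E_v[1_{\mathcal G}(v)\prod_i(1+\psi_{i,m_i}(v))]$ has null mean at least $0.99$, and
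$$E\Lambda^2\le E_{v,v'}\big[1_{\mathcal G}(v)1_{\mathcal G}(v')e^{K(v,v')}\big].$$

**The second moment.** Fix $v'\in\mathcal G$, and put $\Psi(x)=\sum_i\psi_{i,\phi_i(x)}(v')$. Then $\|\Psi\|_2\le\sqrt{fR}$. The Fourier coefficients of $K(\cdot,v')$ are $\delta^{|S|}\hat\Psi(S)$ for even $|S|\ge2$, and zero otherwise. By (8), for $2\le p\le\delta^{-2}$,
$$\|K(\cdot,v')\|_p\le p\,\delta^2\sqrt{fR}=p\eta.$$
For $2e\eta\le y\le R$, the choice $p=y/(e\eta)$ is allowed, because $R/\eta=30t\le\delta^{-2}$. It gives $\Pr_v(K\ge y)\le e^{-y/(e\eta)}$. Therefore
$$E\Lambda^2\le e^{2e\eta}+\int_{2e\eta}^\infty e^{\,y-y/(e\eta)}\,dy=1+O(\eta).$$

The total variation distance between the two laws of the sketches is at most
$$E(1-\Lambda)_+\le\sqrt{0.02+O(\eta)}<1/4,$$
which is a contradiction. Hence $\eta\gtrsim1$, that is, $b+\log f\gtrsim f/\alpha^2$. ∎

## Appendix D. Proof of Proposition 4

Assume that $f$ is large. Use the rows of Section 5, with $n=100f$, $q=100f(n+1)^2$, and a single secret slot and value. Draw $z\in\{0,1\}^n$ uniformly, and plant the secret in row $i$ when $z_i=1$.

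With probability at least $0.98$, there are no accidental collisions and $|z|\ge0.4n$. In that case $\|AA^T-zz^T\|\le n/100$ and $\lambda\le1.01n$.

Let $\hat z\in\{0,1\}^n$ minimize $\|\hat G-\hat z\hat z^T\|$. With probability at least $0.6$, the preceding events hold and $\|\hat z\hat z^T-zz^T\|\le0.042n$. This difference has rank at most two, so its squared Frobenius norm is at most $0.004n^2$. If $z$ and $\hat z$ differ in $d$ places, that squared norm is at least $d|z|/2$. Hence $d\le0.02n$. By Fano's inequality, the sketches carry $\Omega(n)$ bits of information about $z$.

Now condition on the secret and on the scheme's randomness, which are independent of $z$. The pairs consisting of $z_i$ and sketch $i$ are then independent. In the notation of Lemma 6, sketch $i$ carries at most $\frac12\mathrm{KL}(P_j\|P_0)$ bits about $z_i$. The average of this over the secret is
$$\frac1{2f}\sum_{j=1}^fI\big(X_j;\phi_i(X)\big)\le\frac b{2f},$$
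because the $X_j$ are independent. Thus $nb/(2f)\gtrsim n$, and $b\gtrsim f$. ∎
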